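# Graduated Nonconvexity for Singular Operators: Initial Unimodality and Global Convergence at Low Energy

Claude

*Autonomous unpublished manuscript*

***Abstract*—The graduated nonconvexity (GNC) algorithm minimizes the posterior energy of a piecewise Gaussian Markov random field through relaxed energies of increasing concavity $c$. Nikolova, Idier, and Mohammad-Djafari gave a bound on $c$ that makes the relaxed energy convex when the observation operator is injective. They also showed that convexity is lost for singular operators. We extend the consequences of their bound to singular operators in two ways.**

**First, for almost every operator of any size and for all data, the relaxed energy has exactly one strict local minimizer when $c$ is below an explicit, data-dependent bound. In the injective case this is the convexity bound. All other critical points lie on plateaus, which an arbitrarily small quadratic term removes.**

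**Second, the smallest eigenvalue in the convexity bound can be replaced by a restricted constant, provided that $c$ obeys a second bound and the energy stays below an explicit level. Suppose that the minimal energy is at most a quarter of this level, and that the maximum *a posteriori* estimate has few edges and well-separated transitions. Then GNC, started at a small enough $c$, returns exactly this estimate, whichever descent method is used. With suitable model parameters, $O(s\ln^4M)$ random Fourier samples suffice for a piecewise constant image with $M$ pixels and $s$ jumps that are large relative to the noise.**

***Index Terms*—Global minimization, GNC optimization, ill-posed inverse problems, MAP estimation, unimodality, weak membrane.**

## I. Introduction

### A. Background

An object $x\in\mathbb R^M$ made of smooth regions and edges is to be recovered from data $y=Ax+n\in\mathbb R^N$. Under the weak-string or weak-membrane prior, the maximum *a posteriori* (MAP) estimate minimizes

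$$\mathcal E(x)=\|Ax-y\|^2+\sum_{e\in\mathcal C}\min(\lambda^2t_e^2,\alpha),\qquad t=Dx, \tag{1}$$

where the *transitions* $t_e$ are the differences between neighboring sites. For general $A$ this problem is NP-hard [2]. The GNC algorithm of Blake and Zisserman [5] performs local descents on relaxed energies $\mathcal E_c$, whose concavity $c$ is gradually increased.

The central result on GNC for inverse problems is due to Nikolova, Idier, and Mohammad-Djafari [13, Ths. 2 and 3]. Let $\mu_{\min}$ be the smallest eigenvalue of $A^TA$, and $\nu_{\max}$ the largest eigenvalue of $D^TD$. If $A$ is injective, then $\mathcal E_c$ is convex for

$$c\le 2\mu_{\min}/\nu_{\max}. \tag{2}$$

If $A$ annihilates a nonconstant object, then $\mathcal E_c$ is convex for no $c>0$. These authors therefore add a temporary term $a\|Dx\|^2$ with $a\ge c/2$. They leave two questions open.

(Q1) They guess that, for fixed data, the relaxed energy becomes unimodal for small $c$ even when it is not convex [13, Sec. VI].

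(Q2) They give numerical evidence, but no proof, that GNC reaches a good minimum when $A$ is singular.

Later work has followed three directions.

*Convexity-preserving penalties* replace (2) by a matrix inequality, here $cD^TD\preceq2A^TA$. Singular operators are handled by changing to a nonseparable penalty adapted to $A$ [1], [15]. The function minimized is then no longer (1). Stationary points of nonconvex penalties on graphs are studied in [17], for denoising and under a condition of type (2).

*Restricted convexity* has been used for sparse vectors, that is, for $D=I$. It gives uniqueness of sparse stationary points [7], [20], uniqueness under a side constraint [10], and guarantees for path following [18]. The closest analysis of GNC is by Mohimani *et al.* [11]. They apply a Blake–Zisserman spline of fixed shape to the coordinates of $x$, under the constraint $Ax=y$. They prove convexity on a sublevel set and follow this set along a geometric schedule. Their hypothesis restricts the sparsity to $s<N^2/(2M)$ (see Remark 4).

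*For images*, recovery guarantees are known for total variation [6], [12] and for iterated graph cuts [19]. These results do not concern the minimizer of (1). GNC has also been developed for nonsmooth potentials [14]. We know of no result showing that it finds the global minimizer of (1) for a class of underdetermined imaging problems.

### B. Content of the Paper

Convexity itself cannot be restored for a singular operator. We extend what it is used for, namely the uniqueness and the optimality of critical points. Notation is set in Section II.

Sections III and IV answer (Q1), with no sparsity or restricted isometry assumption. Taken literally, the guess fails for every singular operator, because $\mathcal E_c$ has plateaus. Apart from these it holds whenever a constant $\eta$, which depends only on $A$ and $D$, is positive (Theorem 1). This condition holds for almost every operator, and it is necessary for a stable form of the conclusion (Theorem 2).

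Sections V and VI answer (Q2) when the minimal energy is low. Theorem 3 is a form of (2) with a restricted constant, and Theorem 4 deduces convergence guarantees. Section VII treats random Fourier data. There the bounds $c<1/2$ for signals and $c<1/4$ for images, known for $A=I$, persist up to an arbitrarily small loss. Concluding remarks form Section VIII, and the remaining proofs are in the Appendix.

## II. Relaxed Energies

The cliques $\mathcal C$ are the $m$ edges of a connected graph on $M\ge2$ sites, and $D$ is its difference operator. For $U\subset\mathcal C$, $D_U$ consists of the rows in $U$, and $\overline U=\mathcal C\setminus U$. Unmarked norms are Euclidean.

We assume throughout that $A\mathbf 1\ne0$, so that $Av=0$ and $Dv=0$ together imply $v=0$. If $A\mathbf 1=0$, one can fix the mean of $x$ by appending the row $\mathbf 1^T$.

Put $T=\sqrt\alpha/\lambda$ and, for $c>0$,

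$$\rho=1+2\lambda^2/c,\qquad q=T/\sqrt\rho,\qquad r=T\sqrt\rho .$$

The relaxed potential and energies of [5], [13] are

$$\phi_c(t)=\begin{cases}\lambda^2t^2,&|t|<q,\\ \alpha-\frac c2(r-|t|)^2,&q\le|t|<r,\\ \alpha,&|t|\ge r,\end{cases}$$

$$\mathcal E_c(x)=\|Ax-y\|^2+\sum_e\phi_c(t_e),\qquad \mathcal E_{a,c}(x)=\mathcal E_c(x)+a\|Dx\|^2 .$$

Let $h(t)=\max(-1,\min(1,t))$, applied entrywise to vectors. Direct calculation gives

$$\phi_c'(t)=cr\,[h(t/q)-h(t/r)],\qquad \frac{cr^2}{2\alpha}=\frac{\rho}{\rho-1}=1+\frac{c}{2\lambda^2}. \tag{3}$$

*Lemma 1—Relaxed Potential:*

(i) The function $\phi_c(t)+ct^2/2$ is convex, and $|\phi_c'|\le\sqrt{2\alpha c}$.

(ii) Let $f=\phi_c(t)/\alpha$. Then $|t|\le rf$ for $q\le|t|\le r$, and $t^2\le r^2f(f+1/\rho)$ for $|t|\le r$.

(iii) As $c\to\infty$, $\phi_c(t)\to\min(\lambda^2t^2,\alpha)$. For $t\neq0$,

$$0\le\partial_c\ln\phi_c(t)\le\min\Big(\frac1{2c},\frac{\lambda^2}{2c^2}\Big).$$

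## III. Critical Points for an Arbitrary Operator

### A. Plateaus

*Definition 1—Observable Sets:* For $U\subset\mathcal C$, let $V_U=\ker D_{\overline U}$ be the space of objects that jump only on $U$. The set $U$ is *observable* if $V_U\cap\ker A=\{0\}$. A critical point of $\mathcal E_c$ is a *plateau point* if the set $\{e:|t_e|\ge r\}$ is not observable.

At a plateau point $x$, choose $v\ne0$ in $\ker A$ that jumps only where $|t_e|\ge r$. Along the line $x+\mathbb Rv$ the energy never exceeds $\mathcal E_c(x)$. It is strictly smaller where one of the affected transitions vanishes. Hence a plateau point is neither a strict local minimizer nor a global one.

*Proposition 1—Plateaus Always Exist:* If $\ker A\ne\{0\}$, then for every $y$ and every $c$, $\mathcal E_c$ has a local minimizer that is not global.

*Proof:* Let $B$ be the union of the supports of the vectors $Dv$, $v\in\ker A$. Choose $v\in\ker A$ such that $Dv$ has support exactly $B$. The function

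$$G(x)=\|Ax-y\|^2+\sum_{e\notin B}\phi_c(t_e)$$

depends only on $Ax$ and tends to infinity with $\|Ax\|$. It therefore has a minimizer $z$. For large $s$, we have $\mathcal E_c=G+\alpha|B|$ near $z+sv$. This point is thus a local minimizer and a plateau point. △

### B. A Bound Independent of the Potential

Write $\mathsf B=\begin{bmatrix}A\\D\end{bmatrix}$ and $b=\begin{bmatrix}y\\0\end{bmatrix}$. A *basic solution* is a vector $\mathsf B_I^{-1}b_I$, where $I$ is a set of $M$ rows with $\mathsf B_I$ invertible. It is a piecewise constant object that fits some of the data exactly. Let $\mathcal P$ be the convex hull of the basic solutions, and set

$$\chi(y)=\max_{x\in\mathcal P}\|Dx\|_\infty .$$

This is a seminorm in $y$. The next lemma rests on a classical property of weighted least squares [4], whose proof we recall.

*Lemma 2—Location of Critical Points:* Let $\psi$ be even and $C^1$, with $\psi'\ge0$ on $(0,\infty)$. The energy $\|Ax-y\|^2+\sum_e\psi(t_e)$ has a global minimizer. A critical point $x$ belongs to $\mathcal P$ whenever the set $\{e:t_e\neq0,\ \psi'(t_e)=0\}$ is observable.

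*Proof:* Give weight $1$ to the rows of $A$. Give row $e$ of $D$ the weight $\psi'(t_e)/(2t_e)$, or $1$ if $t_e=0$. With $\Omega$ the diagonal matrix of weights, criticality reads $\mathsf B^T\Omega\mathsf Bx=\mathsf B^T\Omega b$. The matrix $\mathsf B^T\Omega\mathsf B$ is invertible by the observability assumption. Cramer's rule and the Cauchy–Binet formula give

$$x=\sum_I\pi_I\,\mathsf B_I^{-1}b_I,\qquad \pi_I=\frac{\det(\Omega_{I})\det(\mathsf B_I)^2}{\det(\mathsf B^T\Omega\mathsf B)},$$

where $\Omega_I$ is the principal submatrix. The $\pi_I$ are nonnegative and sum to one, so $x\in\mathcal P$.

For $a>0$, the energy with potential $\psi(t)+at^2$ is coercive, and its minimizers lie in the compact set $\mathcal P$. Any limit point of these as $a\to0$ minimizes the original energy. △

*Corollary 1—Strictly Increasing Potentials:* Suppose also that $\psi'>0$ on $(0,\infty)$ and that $\psi'$ is strictly increasing on $[0,\chi(y)]$. Then the energy has exactly one critical point.

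*Proof:* Two critical points $x,x'$ both lie in $\mathcal P$. Subtracting their gradients gives

$$2\|A(x-x')\|^2+\sum_e[\psi'(t_e)-\psi'(t_e')](t_e-t_e')=0 .$$

Every term is nonnegative, so $Ax=Ax'$ and $Dx=Dx'$. △

Leclerc's relaxation $\psi(t)=1-\exp(-ct^2)$ [9] is discussed in [13] together with (Q1). By Corollary 1 it is unimodal for every $A$ and $y$ as soon as $2c\chi(y)^2\le1$. This argument does not settle the case of $\phi_c$, whose convex zone $[-q,q]$ shrinks to a point as $c\to0$.

## IV. General Conditions for Initial Unimodality

### A. The Unimodality Bound

Let $\mu_*\in(0,\infty]$ be the largest constant such that

$$\mu_*\|D_Uv\|^2\le Q_U(v):=\|Av\|^2+\lambda^2\|D_{\overline U}v\|^2$$

for all $v$ and all observable $U$. It is positive because these finitely many forms $Q_U$ are positive definite.

For an object $z$, put $U(z)=\{e:|(Dz)_e|\ge1\}$. Define

$$\eta=\inf_{z:\ U(z)\text{ not observable}}\ \max\big\{\langle h(Dz),Dv\rangle:\ v\in\ker A,\ \|Dv\|_1\le1\big\}, \tag{4}$$

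with $\eta=\infty$ if $A$ is injective. This constant depends only on $D$ and $\ker A$.

*Theorem 1—Unimodality Without Invertibility:* Suppose that $\eta>0$. Let $y$ be arbitrary, and let

$$c<2\mu_*,\qquad c\,\chi(y)^2\le2\alpha\eta^2 . \tag{5}$$

(a) For $0<a\le c/2$, $\mathcal E_{a,c}$ has exactly one critical point, its global minimizer.

(b) The energy $\mathcal E_c$ has exactly one critical point that is not a plateau point. It is the unique global minimizer and the only strict local minimizer.

*Proof:* Let $\theta=2a/c\in[0,1]$. Let $x$ be a critical point of $\mathcal E_{a,c}$, assumed not to be a plateau point if $a=0$. By Lemma 2, (3) and (5),

$$\|t\|_\infty\le\chi(y)<\eta r .$$

For $v\in\ker A$, the derivative of the energy along $v$ vanishes. By (3),

$$\langle h(t/q),Dv\rangle=\langle h(t/r)-\theta t/r,\,Dv\rangle .$$

Since $|h(u)-\theta u|\le|u|$ for real $u$, we obtain

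$$|\langle h(t/q),Dv\rangle|\le\frac{\|t\|_\infty}{r}\,\|Dv\|_1,\qquad v\in\ker A. \tag{6}$$

Comparison with (4) at $z=x/q$ shows that $U=\{e:|t_e|\ge q\}$ is observable.

The transitions outside $U$ remain in $(-q,q)$ near $x$. With Lemma 1(i), this gives, for small $v\ne0$,

$$\mathcal E_{a,c}(x+v)-\mathcal E_{a,c}(x)\ge Q_U(v)-\frac c2\|D_Uv\|^2\ge\Big(1-\frac{c}{2\mu_*}\Big)Q_U(v)>0. \tag{7}$$

So $x$ is a strict local minimizer.

We now use the finite-dimensional mountain pass theorem [16, Ch. II, Th. 1.1]. It states that a coercive $C^1$ function on $\mathbb R^M$ with two strict local minimizers has a critical point that is not a strict local minimizer. For $a>0$ the energy is coercive, and (a) follows.

Suppose that $\mathcal E_c$ had two critical points that are not plateau points. Both would be strict local minimizers. Choose disjoint closed balls around them on whose boundaries the energy exceeds its value at the center. For small $a>0$, $\mathcal E_{a,c}$ would have a local minimizer inside each ball, contradicting (a). Finally, a global minimizer exists by Lemma 2, and it is not a plateau point. △

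*Remark 1—Comparison With (2):* If $A$ is injective, there are no plateau points and the second condition in (5) is void. Moreover,

$$\mu_*=\inf_{Dv\ne0}\frac{\|Av\|^2}{\|Dv\|^2}\ge\frac{\mu_{\min}}{\nu_{\max}} .$$

So (5) becomes the strict form of the matrix condition $cD^TD\preceq2A^TA$. If $A$ is singular, convexity on a nearest-neighbor grid requires $a\ge c/2$, as one sees at a checkerboard of amplitude $T$. Under (5), any $a\in(0,c/2]$ gives a unique critical point.

*Remark 2—Dependence on the Data:* For data $sy$ with $s$ large, (5) allows $c$ of order $s^{-2}$. This order cannot be improved in (b). Take $2\le N<M$, and take $A$ and $y$ generic. Each partition of the sites into $N$ connected regions carries a unique piecewise constant object that fits $y$, and all its jumps are nonzero. There are at least two such partitions. The corresponding objects, multiplied by $s$, are strict local minimizers for the data $sy$ once their jumps exceed $r$. For large $s$ this happens when $c\ge Cs^{-2}$, with $C$ independent of $s$.

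### B. The Condition $\eta>0$

*Theorem 2—Genericity and Necessity:*

(a) Let the rows of $A$ be independent random vectors, each lying in any given linear hyperplane with probability zero. Then $A\mathbf 1\ne0$ and $\eta>0$ almost surely, whatever $N\ge1$ and $M$.

(b) Fix $\theta\in(0,1)$ and put $a=\theta c/2$. Then $\eta>0$ if and only if the following holds. For every $R>0$ there is $\delta>0$ such that $\mathcal E_{a,c}$ has exactly one critical point whenever $c<\delta$, $\|y\|\le R$, and $A$ is replaced by any operator of the same size and rank within distance $\delta$.

Part (a) covers matrices with a density. It also covers a Hartley transform or a Gaussian blur sampled at independent points with a density, since a nonzero analytic function vanishes only on a null set. A related general-position argument gives uniqueness for the convex generalized lasso [3].

*Remark 3—A Failure of the Guess:* Take a signal with three sites, observed at both ends, with $y=(-1,1)$. Let $0\le a<c/2$. The energy is invariant under $(x_1,x_2,x_3)\mapsto(-x_3,-x_2,-x_1)$, so a unique minimizer would have $x_2=0$. For small $c$ both of its transitions would be close to $1$ in magnitude, hence in $(q,r)$. The energy is strictly concave in $x_2$ there. So there are at least two global minimizers for all small $c$.

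## V. A Restricted Form of the Convexity Bound

The constants in (5) are combinatorial and may be very small. We now obtain a bound on $c$ of the same size as in the well-posed case, by considering only critical points of low energy.

For $1\le k\le m$, let $\tau_k(w)$ be the sum of the magnitudes of all but the $k$ largest entries of $w$. Let $\mu_k\in[0,\infty]$ be the supremum of the numbers $\mu\geq0$ such that

$$\mu\Big[\|Dv\|^2-\frac{\tau_k(Dv)^2}{k}\Big]\le\|Av\|^2\qquad\text{for all }v.$$

This is a robust null space property [8, Ch. 4], or restricted strong convexity condition [10], written for transitions. We have

$$\mu_1\ge\mu_2\ge\dots\ge\mu_m\ge\mu_{\min}/\nu_{\max},$$

and $\mu_k$ can be positive when $\mu_{\min}=0$. If $c<2\mu_k$, then $\gamma=c/\mu_k<2$ and

$$c\|Dv\|^2\le\gamma\|Av\|^2+\frac ck\,\tau_k(Dv)^2 . \tag{8}$$

*Theorem 3—Critical Points of Low Energy:* Let $0<\epsilon\le1/10$ and $L=\epsilon\alpha k$. Suppose that

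$$c<2\mu_k,\qquad c\le\epsilon\lambda^2k/m . \tag{9}$$

Let $y$ be arbitrary, and let $x$ be a critical point of $\mathcal E_c$ with $\mathcal E_c(x)\le L$.

(a) We have $\mathcal E_c(x)\le(1+9\epsilon)\min\mathcal E_c$.

(b) If $x^\circ$ is a critical point of $\mathcal E_c$ with at most $k/2$ transitions of magnitude greater than $q/2$, then $x=x^\circ$.

*Proof of (a):* Let $z$ be a global minimizer, and put $v=z-x$ and $w=Dv$. By Lemma 1(i), the criticality of $x$, and (8),

$$\mathcal E_c(x)-\mathcal E_c(z)\le\frac c2\|w\|^2-\|Av\|^2\le\frac{c}{2k}\,\tau_k(w)^2 . \tag{10}$$

Let $F=\alpha^{-1}\sum_e[\phi_c((Dx)_e)+\phi_c((Dz)_e)]$. Then

$$\alpha F\le\mathcal E_c(x)+\mathcal E_c(z)\le2\epsilon\alpha k .$$

At most $F\le k$ cliques carry a transition of $x$ or $z$ of magnitude at least $r$. On the other cliques, apply Lemma 1(ii) to both objects. The Cauchy–Schwarz inequality over these at most $2m$ terms gives

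$$\tau_k(w)^2\le r^2F\,(F+2m/\rho).$$

By (3) and (9), the right side of (10) is therefore at most

$$\alpha F\Big[\Big(1+\frac c{2\lambda^2}\Big)\frac Fk+\frac{cm}{\lambda^2k}\Big]\le(3\epsilon+\epsilon^2)\,\alpha F\le3.1\,\epsilon\,[\mathcal E_c(x)+\mathcal E_c(z)].$$

The claim follows because $(1+3.1\epsilon)/(1-3.1\epsilon)\le1+9\epsilon$ for $\epsilon\le1/10$.

*Proof of (b):* Put $v=x-x^\circ$, $t^\circ=Dx^\circ$ and $w=t-t^\circ$. Let $B$ be the set of cliques with $|t_e^\circ|>q/2$ or $|t_e|\ge r$. Then $|B|\le k/2+\epsilon k\le k$. Split $\overline B$ into the set $I_1$ where $|t_e|\le q$ and the set $I_2$ where $q<|t_e|<r$. Put

$$X=\sum_{e\in I_1}w_e^2,\qquad Y=\sum_{e\in I_2}|w_e| .$$

On $I_2$ we have $|w_e|\le\frac32|t_e|$, so Lemma 1(ii) gives $Y\le\frac32\epsilon rk$. Consequently,

$$\tau_k(w)^2\le(\sqrt{mX}+Y)^2\le2mX+3\epsilon rkY. \tag{11}$$

By (3), every clique satisfies

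$$[\phi_c'(t_e)-\phi_c'(t_e^\circ)]\,w_e\ge cr\,[h(t_e/q)-h(t_e^\circ/q)]\,w_e-cw_e^2 .$$

The first term on the right is nonnegative. It equals $c\rho w_e^2$ on $I_1$ and is at least $cr|w_e|/2$ on $I_2$. Subtract the two vanishing gradients, take the inner product with $v$, and use (8) and (11):

$$\begin{aligned}0&\ge2\|Av\|^2-c\|w\|^2+c\rho X+\tfrac12crY\\&\ge(2-\gamma)\|Av\|^2+c\Big(\rho-\frac{2m}k\Big)X+cr\Big(\frac12-3\epsilon\Big)Y .\end{aligned}$$

All three coefficients are positive, since $\rho>2\lambda^2/c\ge2m/(\epsilon k)$. Hence $Av=0$ and $X=Y=0$. Then (11) and (8) give $Dv=0$, so $v=0$. △

For $k=m$ the tail $\tau_k$ vanishes, and (10) alone shows that every critical point is a global minimizer. This is the well-posed case. The level $L$ and the second bound in (9) serve only to control the tail.

*Remark 4—Relation to Earlier Arguments:* Playing the concavity of the penalty against a restricted curvature, as in (10), is the method of [10]. Following a sublevel set, as we do next, is the idea of [11]. Here the energy itself controls the tail, so neither a side constraint nor sparsity of $Dx$ is needed.

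We also do not ask for convexity on the sublevel set, which is what limits [11]. The hypothesis there is $s<n_0/(2\kappa)$ with $n_0\le N$. The constant $\kappa$ is the largest ratio of $\|v\|^2$ to the squared norm of $v$ outside $n_0$ coordinates, over $v\in\ker A$. Projecting coordinate vectors on $\ker A$ shows that $\kappa\ge M/N$, so $s<N^2/(2M)$.

## VI. Evolution of the Solution

Let $c_0<c_1<\cdots$ be a relaxation sequence. A *GNC run* from $x_{-1}$ is any sequence in which $x_j$ is a critical point of $\mathcal E_{c_j}$ and

$$\mathcal E_{c_j}(x_j)\le\mathcal E_{c_j}(x_{j-1}).$$

Nothing else is assumed about the descent method.

*Theorem 4—Global Convergence:* Let $0<\epsilon\le1/10$ and $L=\epsilon\alpha k$. Suppose that $c_J$ satisfies (9), that $c_{j+1}\le4c_j$ for $j<J$, and that

$$\min\mathcal E\le L/4,\qquad \mathcal E_{c_0}(x_{-1})\le L . \tag{12}$$

Then every GNC run has the following properties.

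(a) For $0\le j\le J$, $\ \mathcal E_{c_j}(x_j)\le(1+9\epsilon)\min\mathcal E_{c_j}$.

(b) For $j\ge J$, $\ \mathcal E(x_j)\le4\lambda c_J^{-1/2}\min\mathcal E$.

(c) Let $q,r$ correspond to $c_J$. Suppose that $\mathcal E$ has a local minimizer $x^\circ$ with at most $k/2$ transitions of magnitude at least $r$, and all others of magnitude at most $q/2$. Then $x^\circ$ is the unique global minimizer of $\mathcal E$, and $x_j=x^\circ$ for all $j\ge J$.

*Proof:* Write $\mathcal E_\infty=\mathcal E$. For $c\le c'\le\infty$, Lemma 1(iii) gives

$$\mathcal E_c\le\mathcal E_{c'}\le\Gamma(c,c')\,\mathcal E_c,\qquad \Gamma(c,c')=\exp\int_c^{c'}\min\Big(\frac1{2u},\frac{\lambda^2}{2u^2}\Big)du .$$

We have $\Gamma(c,4c)\le2$. For $c\le\lambda^2$ we also have $\Gamma(c,\infty)=\exp(1/2)\,\lambda/\sqrt c$.

Every $c_j$ with $j\le J$ satisfies (9). If $\mathcal E_{c_j}(x_{j-1})\le L$, then Theorem 3(a) yields

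$$\mathcal E_{c_j}(x_j)\le(1+9\epsilon)\min\mathcal E_{c_j}\le2\min\mathcal E\le L/2 .$$

For $j<J$ it follows that $\mathcal E_{c_{j+1}}(x_j)\le L$. Induction proves (a).

After stage $J$, descents do not raise the energy, and the factors $\Gamma$ multiply. Hence $\mathcal E(x_j)\le\Gamma(c_J,\infty)\,\mathcal E_{c_J}(x_J)$ for $j\ge J$, which gives (b).

In (c), the two potentials have the same values and derivatives at the transitions of $x^\circ$. So $x^\circ$ is critical for $\mathcal E_{c_J}$, and $\mathcal E_{c_J}(x^\circ)=\mathcal E(x^\circ)$. By Theorem 3(b), both $x_J$ and every global minimizer of $\mathcal E_{c_J}$ equal $x^\circ$. For $c_J\le c\le\infty$ we have $\mathcal E_c\ge\mathcal E_{c_J}$, with equality at $x^\circ$. Thus $x^\circ$ is the unique global minimizer of each of these energies, and no later descent can leave it. △

*Remark 5—Initialization:* The second condition in (12) can always be met without an auxiliary term. Let $x_{-1}$ be any least-squares solution of $Ax=y$. By Lemma 1(i),

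$$\mathcal E_{c_0}(x_{-1})\le\min\mathcal E+\sqrt{2\alpha c_0}\,\|Dx_{-1}\|_1 .$$

It suffices that $4\alpha c_0\|Dx_{-1}\|_1^2\le L^2$. The amplitude of the object therefore affects only the number of stages, and only logarithmically.

Theorem 4 allows piecewise smooth objects. The following case shows how its hypotheses follow from an observation model.

*Corollary 2—Exact Edge Recovery:* Let $y=Ax^*+n$, with $n\sim\mathcal N(0,\sigma^2I)$ and $N\le m$. Let $x^*$ have at most $s$ nonzero transitions, and take $k=80s\le m$ and $\epsilon=1/10$. Let $c_J$ satisfy (9), with corresponding $\rho,q,r$. Suppose that $\alpha\ge16\rho\sigma^2\ln m$ and that every nonzero transition of $x^*$ has magnitude at least $2r$.

Then, with probability at least $1-3/m$, every GNC run with the schedule of Theorem 4 and the start of Remark 5 ends at the unique global minimizer of $\mathcal E$. The edges $\{e:|t_e|\ge T\}$ of this minimizer are exactly the jumps of $x^*$.

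## VII. Partial Fourier Data

Consider the nearest-neighbor grid $\{0,\dots,p-1\}^d$ with free boundary, where $p\ge3$ and $M=p^d$. Draw frequencies $\omega_1,\dots,\omega_K$ independently and uniformly from $(2\pi/p)\{0,\dots,p-1\}^d$, and put

$$(\mathcal Fv)_j=K^{-1/2}\sum_iv_i\exp(-\mathrm i\,\omega_j\cdot i).$$

Let $A$ consist of the real and imaginary parts of $\mathcal F$ and the row $M^{-1/2}\mathbf 1^T$. Thus $N=2K+1$.

*Theorem 5—Restricted Constant for Fourier Data:* There is an absolute constant $C$ with the following property. If $0<\beta\le1/2$ and $K\ge C\beta^{-3}k\ln^4M$, then with probability at least $1-M^{-\ln^3M}$,

$$2\mu_k\ge\frac{(1-\beta)^2}{2d}.$$

For $A=I$, Blake and Zisserman's convexity bound is $1/(2d)$. The first bound in (9) is therefore almost unchanged by undersampling, while (2) gives nothing once $N<M$.

In Corollary 2 we may take $\beta=1/4$, $c_J=1/(5d)$, $\lambda^2=10c_Jm/k$ and $\alpha=16\rho\sigma^2\ln m$, with $\sigma>0$. Then $N=O(s\ln^4M)$ samples suffice, provided that this number is at most $m$. For fixed $d$, the jumps need to be at least a constant times $\sigma\sqrt{(m/s)\ln m}$.

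The next statement shows that each of the three limits in Theorem 3 is needed.

*Proposition 2—Sharpness:* Let $A$ be as above, with $N<M$.

(i) For $y=0$ and every $c$, $\mathcal E_c$ has a nonzero critical point of energy at most $2d(N+1)\alpha$.

(ii) If $\rho<M/(2N)$, then for some $y$ there is a non-global critical point with $2d$ nonzero transitions and energy $2d\alpha$.

(iii) Let $\ell\le p-2$ be even, with $\ell^d\le k$. Suppose that

$$2dc\,(1-2/\ell)>(1+\beta)\big(1+c/(2\lambda^2)\big).$$

Under the hypothesis and with the probability of Theorem 5, for some $y$ there is a non-global critical point with $d\ell^d$ nonzero transitions and energy $d\ell^d\alpha$.

Take $k$ of order $N/\ln^4M$, with $d$, $\beta$ and $\epsilon$ fixed. By (i) and (ii), the level $L$ and the second bound in (9) are then optimal for Theorem 3(b) up to a factor $O(\ln^4M)$. By (iii), with $\beta,\epsilon$ small and $\ell,k$ large, the constant $1/(2d)$ cannot be increased.

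## VIII. Concluding Remarks

Two consequences of initial convexity survive when the operator is singular. For almost every operator and all data, the relaxed energy has a single strict local minimizer for small $c$. Under a restricted condition on the operator, its critical points of low energy are nearly optimal, and this property propagates along an exponential relaxation.

Some limits remain. Theorem 2(a) does not cover structured operators with dependent rows, for which $\eta$ must be examined separately. Theorem 5 concerns random frequencies, not the arcs sampled in diffraction tomography. Exact optimality in Theorem 4 requires well-separated transitions, and without them we prove only the approximation bounds (a) and (b). Finally, each descent is assumed to end at a critical point, and its cost is not estimated.

## Appendix

*Proof of Lemma 1—Relaxed Potential:* (i) By (3), $\phi_c'(t)+ct$ is nondecreasing. The largest slope is $2\lambda^2q\le\sqrt{2\alpha c}$.

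(ii) On $[q,r]$, $\phi_c$ is concave and agrees with $\alpha t/r$ at both ends. This gives $|t|\le rf$ there. For $|t|\le q$, we have $t^2=r^2f/\rho$.

(iii) Both $q$ and $r$ tend to $T$, which gives the limit. From $r^2=T^2+2\alpha/c$ and $qr=T^2$, we find

$$\partial_c\phi_c(t)=\tfrac12(r-|t|)(|t|-q)\quad\text{for }q\le|t|\le r,$$

and the derivative is zero elsewhere. On this interval,

$$\phi_c(t)\ge\int_q^{|t|}c(r-u)\,du\ge c(r-|t|)(|t|-q),$$

which yields the bound $1/(2c)$. Also $\partial_c\phi_c\le(r-q)^2/8=\lambda^4q^2/(2c^2)$ and $\phi_c\ge\lambda^2q^2$, which yields the other bound. △

*Proof of Theorem 2—Genericity and Necessity:* We first describe the case $\eta=0$. The set of $z$ in (4) is the union, over unobservable $U$ and choices of signs, of the closed polyhedra

$$\{z:\ \pm(Dz)_e\ge1\text{ on }U,\ \ |(Dz)_e|\le1\text{ on }\overline U\}.$$

On each of them $h(Dz)$ is affine and bounded, so it ranges over a polytope. Hence the infimum in (4) is attained. If $\eta=0$, there are therefore $z$ and $\xi$ such that

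$$g_0:=D^Th(Dz)=A^T\xi,\qquad U=U(z)\text{ is not observable}. \tag{13}$$

Here $g_0\ne0$, because $U$ is nonempty and so $\langle g_0,z\rangle=\langle h(Dz),Dz\rangle>0$.

*Part (a).* Exposing the rows one at a time shows that the following hold almost surely for every $U$.

1. The restriction of $A$ to $V_U$ has rank $\min(N,\dim V_U)$.
2. If $\dim V_U>N$, no nonzero functional on $V_U$ of the form $v\mapsto\sum_{e\in U}\pm(Dv)_e$ is a combination of the rows of $A$.

Indeed, there are finitely many conditions, and each requires every new row to avoid a proper subspace determined by the earlier rows. The case $U=\emptyset$ gives $A\mathbf 1\ne0$.

Suppose that (13) holds. By 1, $\dim V_U>N$ and $AV_U=\mathbb R^N$. On $V_U$, the functional $\langle g_0,\cdot\rangle=\langle\xi,A\,\cdot\rangle$ has the form considered in 2, so it vanishes. This forces $\xi=0$, contradicting $g_0\ne0$.

*Part (b), sufficiency.* Suppose that $\eta>0$ and that the conclusion fails. By the mountain pass theorem, there are $c_n\to0$, bounded data $y_n$, operators $A_n\to A$ of the same rank, and critical points $x_n$ that are not strict local minimizers. We omit the index on $c,q,r,t$.

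The pseudoinverses $A_n^+$ converge because the rank is constant. So $z_n=A_n^+y_n$ is bounded. The inner product of the gradient at $x_n$ with $x_n-z_n$ is

$$2\|A_n(x_n-z_n)\|^2+\langle\phi_c'(t)+\theta ct,\ t-Dz_n\rangle=0 .$$

Since $\phi_c'(t_e)t_e\ge0$ and $|\phi_c'|\le cr$, this gives $\theta\langle t,t-Dz_n\rangle\le r\|Dz_n\|_1$. As $r\to\infty$, we get $\|t\|=O(\sqrt r)=o(r)$.

Apply (6) to $A_n$. The projectors on $\ker A_n$ converge to the projector on $\ker A$, and $h$ is bounded. Hence the maximum in (4), taken for $A$ at $z=x_n/q$, tends to zero. For large $n$, the set $U=\{e:|t_e|\ge q\}$ is therefore observable for $A$. The form

$$\|A_nv\|^2+\lambda^2\|D_{\overline U}v\|^2-\tfrac c2\|D_Uv\|^2$$

is then positive definite for large $n$, since there are finitely many $U$. As in (7), $x_n$ is a strict local minimizer, a contradiction.

*Part (b), necessity.* Assume (13), and take $v\ne0$ in $V_U\cap\ker A$. Put $x=(1+c)qz$. For small $c$ all its transitions have magnitude less than $r$, and those in $U$ have magnitude greater than $q$. By (3), the gradient of the prior term at $x$ is $crg$, where

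$$g=D^T\big[h((1+c)Dz)-(1-\theta)(1+c)\rho^{-1}Dz\big]=g_0+O(c).$$

Define

$$A'=A\Big(I+\frac{g_0(g-g_0)^T}{\|g_0\|^2}\Big),\qquad y=A'x+\tfrac12cr\,\xi .$$

For small $c$, $A'$ has the rank of $A$. Also $A'=A+O(c)$ and $y\to0$ as $c\to0$. Since $A'^T\xi=g$, the point $x$ is critical for the operator $A'$ and the data $y$. The second derivative at $x$ along $v$ is

$$2\|A'v\|^2-(1-\theta)c\|Dv\|^2=O(c^2)-(1-\theta)c\|Dv\|^2<0 .$$

So the global minimizer is a second critical point. △

*Proof of Corollary 2—Exact Edge Recovery:* The case $\sigma=0$ follows from Theorem 4(c) with $x^\circ=x^*$, so let $\sigma>0$. Write $c=c_J$.

By (9), $\rho\ge m/(4s)$, so $\alpha s\ge4m\sigma^2\ln m$. Since $\mathrm E\exp(\|n\|^2/(4\sigma^2))=2^{N/2}$, Markov's inequality gives $\|n\|^2\le\alpha s$ with probability at least $1-1/m$. On this event,

$$\min\mathcal E\le\mathcal E(x^*)\le2\alpha s=L/4 .$$

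Let $S$ be the set of jumps of $x^*$, and put $H=A^TA+\lambda^2D_{\overline S}^TD_{\overline S}$. We have $\tau_k(Dv)^2\le m\|D_{\overline S}v\|^2$. Thus (8) and (9) give $c\|Dv\|^2\le2v^THv$, and $H$ is positive definite. Define

$$x^\circ=H^{-1}A^Ty=x^*+H^{-1}A^Tn .$$

Since $A^TA\preceq H$, the centered Gaussian variable $(D(x^\circ-x^*))_e$ has variance at most

$$\sigma^2\max_{v\ne0}\frac{(Dv)_e^2}{v^THv}.$$

This is at most $\sigma^2/\lambda^2$ for $e\notin S$, and at most $2\sigma^2/c$ for $e\in S$. With probability at least $1-2/m$, all $m$ variables lie within $2\sqrt{\ln m}$ standard deviations of zero. By the condition on $\alpha$, the errors are then at most $q/2$ outside $S$ and at most $r/2$ on $S$.

The transitions of $x^\circ$ are therefore separated as in Theorem 4(c). Near $x^\circ$,

$$\mathcal E(x)=\|Ax-y\|^2+\lambda^2\|D_{\overline S}x\|^2+\alpha|S| ,$$

so $x^\circ$ is a local minimizer. Theorem 4(c) applies. △

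*Proof of Theorem 5—Restricted Constant for Fourier Data:* We use the following case of [8, Th. 12.31]. If $K\ge C'\beta^{-2}k'\ln^4M$, with $C'$ absolute, then with probability at least $1-M^{-\ln^3M}$,

$$(1-\beta)\|u\|^2\le\|\mathcal Fu\|^2\le(1+\beta)\|u\|^2 \tag{14}$$

for every $u$ with at most $k'$ nonzero entries. Take $k'=(2+l)k$ with $l=\lceil36/\beta\rceil$. The block-diagonal matrix $\mathbf F$ made of $d$ copies of $\mathcal F$ also satisfies (14).

Given $v$, let $w=Dv$, and let $u\in\mathbb R^{dM}$ collect the periodic differences of $v$. As in [6], periodic differencing multiplies each Fourier coefficient by a number of modulus at most $2$. Hence

$$\|\mathbf Fu\|^2\le4d\|Av\|^2 .$$

The vector $u$ consists of $w$ and one wrap-around difference per grid line. The latter is, up to sign, the sum of the transitions on that line. Discard the $k$ largest entries of $w$ and the wrap-around differences of their lines. This shows that $\tau_{2k}(u)\le2\tau_k(w)$.

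Sort the entries of $u$ by decreasing magnitude. Split them into a block $u_0$ of size $2k$ and blocks $u_1,u_2,\dots$ of size $lk$. For $j\ge2$ we have $\|u_j\|\le\|u_{j-1}\|_1/\sqrt{lk}$, so

$$\sum_{j\ge2}\|u_j\|\le R:=\frac{2\tau_k(w)}{\sqrt{lk}} .$$

By (14), $\sqrt{1-\beta}\,\|u_0+u_1\|\le\|\mathbf Fu\|+\sqrt{1+\beta}\,R$. Therefore $\|u\|\le(1-\beta)^{-1/2}\|\mathbf Fu\|+3R$. Using $(X+Y)^2\le X^2/(1-\beta)+Y^2/\beta$, we conclude that

$$\|w\|^2\le\|u\|^2\le\frac{4d}{(1-\beta)^2}\|Av\|^2+\frac{\tau_k(w)^2}{k}.$$

This is the stated bound on $\mu_k$. △

*Proof of Proposition 2—Sharpness:* An object is critical if it fits the data exactly and all its nonzero transitions have magnitude at least $r$.

(i) Take a large multiple of a nonzero vector of $\ker A$ supported on $N+1$ sites. It has at most $2d(N+1)$ nonzero transitions.

(ii) Let $x^\circ$ equal $r$ at one interior site and $0$ elsewhere, and let $y=Ax^\circ$. The projector on the row space of $A$ commutes with periodic shifts and has rank at most $N$. Its diagonal entries are thus at most $N/M$. The projection $z$ of $x^\circ$ satisfies $Az=y$ and $\|z\|^2\le r^2N/M$. Hence

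$$\mathcal E_c(z)\le\lambda^2\|Dz\|^2\le4d\alpha\rho N/M<2d\alpha .$$

(iii) In an interior cube of side $\ell$, let $x^\circ$ equal $r$ on the sites with even coordinate sum. Let it vanish elsewhere, and put $y=Ax^\circ$. Its energy is $d\ell^d\alpha$. Let $z$ equal $r/2$ on the cube and $0$ outside. The difference $x^\circ-z$ has zero mean and $\ell^d$ nonzero entries, each equal to $\pm r/2$. By (14) and (3),

$$\mathcal E_c(z)\le\alpha\ell^d\Big[\frac{(1+\beta)(1+c/(2\lambda^2))}{2c}+\frac{2d}{\ell}\Big]<d\ell^d\alpha .$$

So $x^\circ$ is not a global minimizer. △
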